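# Loops and Minors of the Minimal Graph Bound the Kikuchi Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakzad and Anantharam showed that the consistency constraints of a Kikuchi approximation are carried by a minimal graph $S_R$ on the regions, and that the approximation is exact when this graph has no loops. The Kikuchi entropy, however, is defined by Möbius inversion over all the regions, which can be exponentially many. We ask how far $S_R$ controls this entropy when loops are present.

We give two answers for collections closed under intersection. First, every region that contributes to the entropy is an intersection of at most $\eta$ maximal regions, where $K_\eta$ is the largest complete minor of $S_R$. This bound is sharp. Second, if $S_R$ has $\ell$ loops, the overcounting factors obey Bethe's rule on $S_R$ up to a total error $2^{O(\sqrt\ell)}$, however many regions and variables there are. The exponent $\sqrt\ell$ is optimal. It also governs the worst-case error in the free energy of a non-interacting system and, under the Exponential Time Hypothesis, the cost of computing the overcounting factors.

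## 1 Background

Let $x_1,\dots,x_N$ be variables, with $x_i$ taking $q_i\ge2$ values, and write $[N]:=\{1,\dots,N\}$. A *region* is a nonempty proper subset of $[N]$. Throughout, $R$ is a collection of regions closed under nonempty intersections, as in the cluster variation method [9]. The *ancestors* of $r$ are $\mathcal A(r):=\{t\in R:r\subsetneq t\}$, and $\mathcal F(r):=\mathcal A(r)\cup\{r\}$. The *overcounting factors* are

$$c_r=1-\sum_{t\in\mathcal A(r)}c_t. \tag{1}$$

Given energies $E_r$, the Kikuchi free energy is

$$F_R^K(b):=\sum_{r\in R}\sum_{\mathbf x_r}b_r(\mathbf x_r)E_r(\mathbf x_r)-\sum_{r\in R}c_rH(b_r), \tag{2}$$

where $H$ denotes entropy. Its domain $\Delta_R^K$ consists of the families of distributions $\{b_r\}$ in which $b_t$ is a marginal of $b_r$ whenever $t\subset r$. Its minimum approximates $F_0:=-\ln\sum_{\mathbf x}e^{-\sum_rE_r(\mathbf x_r)}$.

Let $r_1,\dots,r_M$ be the maximal regions and $V:=\{1,\dots,M\}$. For $s\subseteq[N]$ and $\emptyset\ne A\subseteq V$, put

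$$V_s:=\{v\in V:s\subseteq r_v\},\qquad r_A:=\bigcap_{v\in A}r_v.$$

If $s$ and $V_s$ are nonempty, there is a smallest region containing $s$. Hence (1) gives, for all $s\ne\emptyset$,

$$\sum_{r\supseteq s}c_r=\mathbf 1[V_s\neq\emptyset]. \tag{3}$$

By Möbius inversion [12], these equations determine $c$ as a function on nonempty subsets of $[N]$, taken to be zero outside $R$. In particular,

$$c_r=\sum_{\substack{\sigma\subseteq[N]\setminus r\\ V_{r\cup\sigma}\ne\emptyset}}(-1)^{|\sigma|}=\sum_{A:\ r_A=r}(-1)^{|A|-1}. \tag{4}$$

## 2 Overcounting Factors and the Minimal Graph

We recall the construction of [10].

**Definition 1.** In the Hasse diagram of $R$, relate two edges entering the same region if their tails have a common ancestor. The *minimal graph* $S_R$ keeps one edge from each class of the equivalence relation so generated.

Let $p_r$ be the number of edges of $S_R$ entering $r$. Viewing $S_R$ as undirected, let $\ell$ be its number of *loops*, that is, edges minus vertices plus components. Let $\eta$ be its *Hadwiger number*, the largest $k$ for which it has a $K_k$ minor. Our results hold for any choice of the retained edges.

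For a junction tree, only maximal regions and their pairwise intersections contribute to the entropy, and the factors follow Bethe's rule $c_r=1-p_r$. This can involve massive cancellation. The maximal regions $[n]$ and $([n]\setminus\{v\})\cup\{n+v\}$, $v\in[n]$, generate more than $2^n$ regions, of which only $2n+1$ contribute. Our question is how much of this cancellation survives when $S_R$ has loops. We measure it in two ways.

**Definition 2.** The *order* of $r$ is the least $|A|$ with $r_A=r$, or $\infty$ if there is no such $A$. The *Bethe defect* of $R$ is

$$D(R):=\sum_{r\in R}|c_r-(1-p_r)|.$$

As an example, for $n\ge3$ let $R_n$ consist of the sets $[n+1]\setminus A$ with $\emptyset\ne A\subseteq[n]$. Such a region has order $|A|$ and factor $(-1)^{|A|-1}$. It has $p_r=0$, $2$ or $1$ according as $|A|=1$, $|A|=2$ or $|A|\ge3$. The minimal graph is a subdivided $K_n$ with trees attached, so

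$$\eta=n,\qquad \ell=\binom{n-1}2,\qquad D(R_n)=2^n-1-n-\binom n2. \tag{5}$$

Theorem 4 shows that $R_n$ is extremal for the order. Theorem 9 shows that it is extremal for the defect, up to the base of the exponential.

The closest earlier work on the order is that of Holmsen, Kim and Lee [6]. They study families of subgraphs whose nonempty intersections are connected, and conjecture that homology of the nerve in dimension $d$ forces a $K_{d+2}$ minor. They prove this for $d\le3$, from which Theorem 4 can be deduced for $\eta\le4$. We prove Theorem 4 for all $\eta$, without using or settling their conjecture.

For the defect we use the known link between Möbius functions and minimal resolutions of monomial ideals [4]. The theorem of Brun and Römer [1] limits the length of such a resolution, which yields only $D(R)\le M^{O(\sqrt{M+\ell})}$. The Kruskal–Katona theorem does not apply directly, because Betti numbers need not be the face numbers of a simplicial complex [5]. We know of no earlier bound of the correct order in $\ell$.

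## 3 A Graph on the Maximal Regions

For each non-maximal $r$, mark one edge of $S_R$ entering $r$. Following marked edges upward from $r$ leads to a maximal region $\pi(r)\supseteq r$. The marked edges form a forest with one maximal region in each tree.

Contract this forest, and then add as few edges as possible to make the result connected. This gives a graph $\Gamma$ on $V$ with $\ell$ loops. Label its edge $uv$ by $r_u\cap r_v$, and write $\Gamma_s$ for the subgraph induced on $V_s$.

**Lemma 1.**

*A) Each $\Gamma_s$ is connected or empty. If $s\ne\emptyset$, it is a minor of $S_R$.*

*B) Each non-maximal region $r$ labels exactly $p_r-1$ edges. All other edges have empty label.*

*C) An edge labelled $s$ is a bridge of $\Gamma_s$. In particular, $\Gamma$ is simple.*

*Proof.* Every $t\in\mathcal A(r)$ contains a parent of $r$ in the Hasse diagram, and the edges to $r$ from all such parents are equivalent. So $t$ determines one of the $p_r$ classes at $r$, and comparable ancestors determine the same class.

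We first recall from [10] why $\mathcal F(r)$ is connected in $S_R$. By downward induction, $\mathcal F(p)$ is connected for each parent $p$ of $r$. Two such sets meet when the parents have a common ancestor. Hence the ancestors in each class form a connected set, which the retained edge joins to $r$.

If $s$ and $V_s$ are nonempty, the regions containing $s$ form some $\mathcal F(r)$, and the contraction maps it onto $V_s$. So $V_s$ is connected before any edges are added. The added edges therefore have empty label, and A) follows. These edges are bridges of $\Gamma=\Gamma_\emptyset$.

Now consider an unmarked edge $(p\to r)$, and let $(p'\to r)$ be the marked one. The former becomes an edge between $\pi(p)$ and $\pi(p')$, which lie in different classes at $r$. Their intersection is a region containing $r$. It equals $r$, since otherwise it would lie in both classes. This proves B).

Finally, edges of $\Gamma_r$ with label larger than $r$ stay within a class. The $p_r-1$ edges labelled $r$ join the marked class once to each other class, so they are bridges. ∎

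## 4 Complete Minors and the Order of a Region

We begin with a cancellation lemma. Given subsets $Q_1,\dots,Q_n$ of a finite ground set, with $n\ge1$, call a set a *face* if it lies in some $Q_j$.

**Lemma 2.** *Let $h\ge1$. Suppose that every minimal non-face has at most $h$ elements, and that any $h$ or fewer of the $Q_j$ have a common element. Then $\sum_{\sigma\text{ a face}}(-1)^{|\sigma|}=0$.*

The case $h=2$ follows from a theorem on clique graphs in [8].

*Proof.* We use induction on $h$. If $h=1$, the faces are all the subsets of one nonempty set, and the sum vanishes.

For $h\ge2$, let

$$T:=\sum(-1)^{|\sigma|+|\tau|},$$

summed over all pairs $(\sigma,\tau)$ such that $\tau\subseteq Q_1$ and $\sigma\cup\tau$ is a face. For fixed $\tau\ne\emptyset$, toggling a fixed element of $\tau$ in $\sigma$ cancels the terms in pairs. Only $\tau=\emptyset$ remains, so $T$ is the sum in the statement.

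Next fix a face $\sigma$. The admissible $\tau$ are the faces of the family

$$\{Q_1\cap Q_j:\sigma\subseteq Q_j\}$$

on the ground set $Q_1$. Any $h-1$ or fewer members of this family have a common element.

Let $\tau$ be a minimal non-face of the new family. Then $\sigma\cup\tau$ contains a minimal non-face $\nu$ of the original one. Already $\sigma\cup(\nu\cap\tau)$ contains $\nu$, so minimality gives $\tau\subseteq\nu\cap Q_1$. Since $\nu\not\subseteq Q_1$, we get $|\tau|\le h-1$.

By induction the sum over $\tau$ vanishes for each $\sigma$. Hence $T=0$. ∎

The next lemma is the Helly-type bound of Duchet and Meyniel [3] in our notation.

**Lemma 3.** *Let $r\in R$, and let $\nu$ be a minimal set with $V_{r\cup\nu}=\emptyset$. Then $|\nu|\le\eta$.*

*Proof.* The sets $W_i:=V_{r\cup(\nu\setminus\{i\})}$, $i\in\nu$, are nonempty and pairwise disjoint. They are connected by Lemma 1. For $i\ne j$, take a shortest path from $W_i$ to $W_j$ inside the connected set $V_{r\cup(\nu\setminus\{i,j\})}$. Each interior vertex $v$ of this path has $\nu\setminus r_v=\{i,j\}$. The interiors therefore avoid one another and all the $W_i$. This gives a $K_{|\nu|}$ minor of $\Gamma_r$, and so of $S_R$. ∎

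**Theorem 4.** *(Order of contributing regions) If $c_r\ne0$, then $r$ is an intersection of at most $\eta$ maximal regions. In particular, the Kikuchi entropy has at most $\sum_{j=1}^{\eta}\binom Mj$ nonzero terms.*

*Proof.* Take the sets $r_v\setminus r$, $v\in V_r$, on the ground set $[N]\setminus r$. By Lemma 3 their minimal non-faces have at most $\eta$ elements. If $r$ had order greater than $\eta$, any $\eta$ or fewer of these sets would have a common element. Lemma 2 and (4) would then give $c_r=0$. ∎

The bound cannot be improved for any shape of graph.

**Proposition 5.** *Let $G$ be a connected simple graph with Hadwiger number $\eta\ge3$. There is a collection $R$ whose minimal graph is a subdivision of $G$ with trees attached, and which has a region of order $\eta$ with factor $\pm1$.*

*Proof.* Partition the vertex set $V$ of $G$ into connected, pairwise adjacent sets $B_1,\dots,B_\eta$. Introduce one variable for each of the following subsets of $V$: the whole of $V$, each $V\setminus B_a$, each edge, and each singleton. Let $r_v$ consist of the variables whose sets contain $v$, and close under intersection.

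Every nonempty $V_s$ is connected in $G$. By Lemma 1A), $\Gamma$ contains every edge of $G$. By Lemma 1C), it contains no others. So $p_r=2$ when $r=r_u\cap r_v$ for an edge $uv$, and the only ancestors of this region are $r_u$ and $r_v$. Every other non-maximal region has $p_r=1$. Thus $S_R$ has the stated form.

Finally, $r_A=r_V$ exactly when $A$ meets every $B_a$. So $r_V$ has order $\eta$, and (4) gives it the factor $(-1)^{\eta-1}$. ∎

## 5 Loops and the Size of the Kikuchi Entropy

We extend $\Gamma$ to a chain complex whose higher cells account for the defect, and then count those cells.

**Definition 3.** A *labelled complex* over a finite set $I$ is a finite-dimensional rational chain complex $C_0\leftarrow C_1\leftarrow\cdots$ with a basis of *cells*. Each cell $x$ has a label $\lambda(x)\subseteq I$, and $\partial x$ involves only cells whose labels contain $\lambda(x)$. The complex is *minimal* if these containments are all strict.

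Write $C(s)$ for the subcomplex spanned by the cells whose labels contain $s$. We call $C$ a *resolution* if every $C(s)$ is exact in positive degrees.

**Lemma 6.** *There is a minimal resolution $C$ over $[N]$ whose degrees $0,1,2$ form the augmented chain complex of $\Gamma$, with vertices in degree 1 and edges in degree 2. If $V_s\neq\emptyset$, then $C(s)$ is exact in all degrees. Writing $\beta_k:=\dim C_k$, we have*

$$D(R)\le\sum_{k\ge3}\beta_k. \tag{6}$$

*Proof.* Label the cell of degree 0 by $[N]$, the vertex $v$ by $r_v$, and the edges as before. Minimality holds so far, since the $r_v$ are incomparable proper subsets. By Lemma 1A), each $C(s)$ is exact in degree 1. It is exact in degree 0 when $V_s\ne\emptyset$.

Suppose degrees up to $k\ge2$ are built. Go through the sets $s$ in order of decreasing size. For each $s$, adjoin cells of degree $k+1$ and label $s$ whose boundaries form a basis of the cycles of $C_k(s)$ modulo the boundaries already present in $C(s)$. This makes every $C(s)$ exact in degree $k$.

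No cycle of $C_k(s)$ involves a cell labelled exactly $s$. For $k=2$ this is Lemma 1C). For $k>2$ it holds because the boundaries of those cells were chosen independent modulo the boundaries of cells with larger labels. So minimality is preserved. Every cell of positive degree has nonzero boundary, and labels grow strictly along boundaries, so the construction terminates.

Taking the Euler characteristic of $C(s)$ gives

$$\sum_{\deg x\ge1,\ \lambda(x)\supseteq s}(-1)^{\deg x-1}=\mathbf 1[V_s\ne\emptyset].$$

Comparison with (3) shows that $c_r=\sum_{\lambda(x)=r}(-1)^{\deg x-1}$. By Lemma 1B), degrees 1 and 2 contribute $1-p_r$ to this sum. This proves (6). ∎

The next lemma will show that a cell of high degree needs many loops. It is a rank form of the binomial bounds of Charalambous [2] and Brun and Römer [1]. We include a proof by the usual splitting on one variable.

**Lemma 7.** *In a minimal resolution of top degree $k\ge1$, we have $\operatorname{rank}\partial_j\ge\binom{k-1}{j-1}$ for $1\le j\le k$.*

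*Proof.* We first describe how to make a resolution minimal. If $\partial x$ involves a cell $y$ with $\lambda(y)=\lambda(x)$, pass to the quotient by the exact subcomplex spanned by $x$ and $\partial x$. The cells other than $x,y$ make this quotient a labelled complex. Each $C(s)$ is either unchanged or divided by that exact subcomplex. So we still have a resolution, and no rank has increased. Repeating this *cancellation* gives a minimal resolution.

If $k=1$, then $\partial_1$ is injective and the claim holds. For $k\ge2$ we use induction on $|I|$. When $I=\emptyset$, minimality forces $\partial=0$, so there are no cells of positive degree. Otherwise fix $i\in I$.

*Case 1: no cell $x$ of degree $k$ has a cell labelled $\lambda(x)\cup\{i\}$ in its boundary.* Erase $i$ from all labels. This gives a resolution over $I\setminus\{i\}$ in which the cells of degree $k$ still satisfy strict containment. A cancellation in lower degrees can only delete terms from their boundaries. So these cells survive all cancellations, and induction applies.

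*Case 2: some cell $x$ of degree $k$ has such a cell in its boundary.* Then $i\notin\lambda(x)$. The subcomplex $C^+:=C(\{i\})$, with $i$ erased, is a minimal resolution of top degree at least $k-1$.

The quotient $C^-:=C/C^+$ is a minimal labelled complex over $I\setminus\{i\}$ of top degree $k$. Since $C^-(s)=C(s)/C(s\cup\{i\})$, the long exact sequence shows that $C^-(s)$ is exact in degrees at least 2. Dropping degree 0 and lowering all degrees by one turns $C^-$ into a minimal resolution of top degree $k-1$.

The matrix of $\partial_j$ is block triangular with respect to $C^+$ and $C^-$. By induction,

$$\operatorname{rank}\partial_j\ge\binom{k-2}{j-1}+\binom{k-2}{j-2}=\binom{k-1}{j-1}.\qquad∎$$

Return to the complex of Lemma 6, and put $\rho_k:=\operatorname{rank}\partial_k$. The following linear analogue of Weisner's theorem (see [12]) limits how many cells can use the same vertex of $\Gamma$.

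**Lemma 8.** *For each $v\in V$ and $k\ge1$, at most $\rho_k$ cells of degree $k$ have their label contained in $r_v$.*

*Proof.* For $s\subseteq r_v$, let $C^s$ be the quotient of $C(s)$ by the subcomplex spanned by the cells with $\lambda(x)\cap r_v\supsetneq s$. Its basis consists of the cells with $\lambda(x)\cap r_v=s$. The subcomplex has a filtration with quotients $C^t$, for $s\subsetneq t\subseteq r_v$. Also $C(s)$ is exact in all degrees, because $v\in V_s$. By downward induction on $s$, every $C^s$ is exact.

It suffices to show that the cells in the statement have independent boundaries. Suppose a nonzero combination $z$ of them is a cycle. Let $s$ be an inclusion-minimal label occurring in $z$, and let $z_s\neq0$ be the part of $z$ with that label.

Every other label in $z$ contains an element of $r_v\setminus s$. Hence $\partial(z-z_s)$ involves no cell of $C^s$. So $z_s$ is a cycle of $C^s$, and therefore a boundary there. But all cells of $C^s$ have labels containing $s$. By minimality, their boundaries involve no cell labelled exactly $s$. This is a contradiction. ∎

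**Theorem 9.** *(Size of the Kikuchi entropy) Let $m\geq0$ be an integer with $\ell\le m(m+1)/2$. Then*

$$D(R)+\ell\le m\,(3+2\sqrt2)^m.$$

*Consequently the largest Bethe defect among collections with at most $\ell$ loops is $2^{\Theta(\sqrt\ell)}$.*

*Proof.* Exactness gives $\beta_k=\rho_k+\rho_{k+1}$ and $\rho_3=\dim\ker\partial_2=\ell$. Fix a spanning tree of $\Gamma$, and call the remaining $\ell$ edges *chords*. For $k\ge3$, count the pairs $(x,e)$ in which $x$ is a cell of degree $k$ and $e$ is a chord lying in $\Gamma_{\lambda(x)}$.

First fix $x$, and put $s=\lambda(x)$. Then $C(s)$ is a minimal resolution of top degree at least $k$. The number of loops of $\Gamma_s$ is the rank of $\partial_3$ on $C(s)$, which is at least $\binom{k-1}2$ by Lemma 7. Deleting the chords from $\Gamma_s$ leaves a forest, so $x$ occurs in at least $\binom{k-1}2$ pairs.

Next fix $e$, and let $v$ be one of its ends. Every $x$ paired with $e$ has $\lambda(x)\subseteq r_v$. By Lemma 8, $e$ occurs in at most $\rho_k$ pairs. Therefore

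$$\binom{k-1}2(\rho_k+\rho_{k+1})\le\ell\,\rho_k. \tag{7}$$

Put $a_j:=\rho_{j+2}$. Then $a_1\le m(m+1)/2$, and (7) gives

$$a_{j+1}\le\frac{(m-j)(m+j+1)}{j(j+1)}\,a_j.$$

By induction, $a_j\le\frac j2\binom mj\binom{m+j}j$ for $j\le m$, and $a_j=0$ for $j>m$. With (6), this yields

$$D(R)+\ell\le2\sum_{j\ge1}a_j\le m\sum_{j=0}^m\binom mj\binom{m+j}j.$$

The last sum is the coefficient of $z^m$ in $(1+z)^m(2+z)^m$. It is therefore at most $((1+z)(2+z)/z)^m$ for every $z>0$, and $z=\sqrt2$ gives the stated bound.

For the final assertion, take $m=\lceil\sqrt{2\ell}\,\rceil$ for the upper bound and use (5) for the lower bound. ∎

In algebraic terms, $C$ is the minimal free resolution of the quotient by the monomials $\prod_{i\notin r_v}X_i$. After polarization, the proof thus applies to any monomial ideal with $M$ minimal generators and $M-1+\ell$ minimal first syzygies. It shows that the quotient has total Betti number at most $2M+2^{O(\sqrt\ell)}$.

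## 6 Free Energy and Computation

Assume now that the regions cover $[N]$, and let $L:=\max_r\sum_{i\in r}\ln q_i$. Replacing each $c_r$ by $1-p_r$ changes (2) by at most $L\,D(R)$, for all energies and all $b$. The defect also controls the error that the Kikuchi method makes on a system with no interactions at all.

**Corollary 10.** *Suppose all $E_r$ vanish, and let $m$ be as in Theorem 9. Then*

$$0\le F_0-\min_{\Delta_R^K}F_R^K\le L\,m(3+2\sqrt2)^m.$$

*For $R_n$, with all alphabets of the same prime size $q\ge n$, this error is at least $L(2^{n-2}/n^2-1)$. The worst error with at most $\ell$ loops is therefore $2^{\Theta(\sqrt\ell)}$ in units of $L$.*

*Proof.* Put $d_r:=\sum_{i\in r}\ln q_i-H(b_r)$ and $d_\emptyset:=0$. These numbers lie in $[0,L]$ and increase with the region. By (3) applied to singletons,

$$F_0-F_R^K(b)=-\sum_rc_rd_r.$$

Uniform beliefs give zero, which proves the first inequality. By Lemma 1B),

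$$\sum_r(1-p_r)d_r=\sum_{v\in V}d_{r_v}-\sum_{e\in\Gamma}d_{\lambda(e)}.$$

Root a spanning tree of $\Gamma$, and pair each tree edge with its end farther from the root. Each pair contributes a nonnegative amount, so the right side is at least $-\ell L$. The error is thus at most $L(\ell+D(R))$, and Theorem 9 applies.

For $R_n$, let $(x_1,\dots,x_n)$ be a uniform word of a Reed–Solomon code of dimension $n-t$, and let $x_{n+1}$ be independent and uniform. The marginal on $[n+1]\setminus A$ has $d_r=\max(t-|A|,0)\ln q$. Hence

$$-\sum_rc_rd_r=\ln q\sum_{a=1}^{t}(-1)^a\binom na(t-a)=\left[(-1)^{t-1}\binom{n-2}{t-1}-t\right]\ln q.$$

There are at most $n/2$ odd values of $t$ in $[1,n-1]$, and their binomial coefficients sum to $2^{n-3}$. Choose the largest coefficient, and use $L=n\ln q$. ∎

Finally, the terms of the entropy can be listed without constructing $R$. We use the Exponential Time Hypothesis in the form established in [7]: 3-SAT with $a$ variables and $b$ clauses cannot be decided in time $2^{o(a+b)}$.

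**Proposition 11.** *Given the maximal regions, all nonzero overcounting factors can be computed in time $\min\{2^{O(\sqrt\ell)},M^{O(\eta)}\}\cdot\operatorname{poly}(M,N)$. Under the Exponential Time Hypothesis, no algorithm computes a specified factor in time $2^{o(\sqrt\ell)}\operatorname{poly}(M,N)$.*

*Proof.* Let $r\subsetneq r_v$. Toggling $v$ in $A$ in (4) gives Weisner's identity

$$\sum_{t:\ t\cap r_v=r}c_t=0.$$

So if $c_r\ne0$, then $r=t\cap r_v$ for some $t\supsetneq r$ with $c_t\ne0$.

We may therefore work in order of decreasing size. The candidates are the maximal regions and their nonempty intersections with regions already listed. Evaluate (1) over the list, and list a candidate if its factor is nonzero. The integers involved have $O(M)$ bits by (4), so the time is polynomial in $M$, $N$ and the length of the output. That length is bounded by Theorem 4. By Lemma 1B) it is also at most $2M+\ell+D(R)$, to which Theorem 9 applies.

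For the lower bound we use a reduction of the kind given by Roune and Sáenz-de-Cabezón [11]. Given a 3-SAT formula, form a graph $G$ with a triangle $\{y,\bar y,z_y\}$ for each Boolean variable $y$. For each clause, add a vertex adjacent to its literals.

Consider $\sum(-1)^{|J|}$ over the independent sets $J$ of $G$. The sets missing both literals of some variable $y$ cancel on toggling $z_y$ for the first such $y$. Each remaining set specifies a truth assignment. Summing over the clause vertices cancels every assignment that violates a clause. The total is therefore $(-1)^a$ times the number of satisfying assignments.

Now take one maximal region for each vertex $v$ of $G$. It contains a variable common to all regions, a private variable, and one variable for each edge of $G$ not incident with $v$. Then $r_A=r_V$ exactly when $A$ is a vertex cover. By (4), $|c_{r_V}|$ is the number of satisfying assignments. Since $\Gamma$ is simple, $\sqrt\ell\le M=3a+b$, and the claim follows. ∎

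One gap remains. The largest defect with at most $\ell$ loops lies between $2^{(1-o(1))\sqrt{2\ell}}$ and $(3+2\sqrt2)^{(1+o(1))\sqrt{2\ell}}$. We have not determined whether the base 2, attained by $R_n$, is the true one.
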